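# Local minimax optimality of deep learning on the variable exponent Besov space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning is often said to adapt to a smoothness $s(x)$ that changes with the input location. The existing bounds for a network trained on the whole sample concern its total error, whose polynomial order is set by the minimum of $s$. They leave open whether the network is more accurate where the target is smoother. We prove that it is, for a network drawn from the tempered Gibbs distribution of the squared loss with weight decay. One untuned ReLU network attains the minimax risk of every dyadic cube slightly larger than the local bandwidth, up to a constant, on every variable exponent Besov ball. In the Hölder case its error on such a cube $U$ is of order $\int_U n^{-2s(x)/(2s(x)+d)}dx$, with no logarithmic factor. The proof rests on an oracle inequality that holds on each region separately and needs no regularity outside it. Linear estimators lose a power of $n$, even for $p\ge2$.

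## 1 Introduction

Much of the statistical theory of deep learning is developed for the regression model
$$Y_i=f^\circ(X_i)+\epsilon_i\qquad(i=1,\dots,n),$$
where an estimator is judged by its worst-case squared $L_2$ error. Up to logarithms, deep ReLU networks attain the minimax rate on Hölder and compositional classes (Schmidt-Hieber, 2020) and on Besov spaces (Suzuki, 2019).

To isolate spatial adaptivity, Tsuji and Suzuki (2020) studied the Besov space with variable smoothness $s(x)$. For $s(x)=s+\beta\|x-c\|_2^\alpha$ they improved the estimation error by a power of $\log n$. They also showed that the polynomial order $n^{-2s_{\min}/(2s_{\min}+d)}$ cannot be improved.

The total error is thus dominated by the roughest part of the domain and says little about the rest. Adaptation to $s(x)$ should mean that the error near $x$ is of order $n^{-2s(x)/(2s(x)+d)}$. For a network this is far from clear. Its parameters are shared by all inputs, so capacity needed in one region may fit noise in another, and covering number arguments charge each region for the whole network. Banerjee and Sarkar (2026) obtain local rates by training a separate network for each query point.

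In this study we show that one network suffices. For the variable Hölder ball, and more generally for $q\le p$, our estimator $\hat f$ satisfies
$$\sup_{f^\circ}\ \mathbb E\int n^{\frac{2s(x)}{2s(x)+d}}\big(\hat f(x)-f^\circ(x)\big)^2dP_X(x)\le C .$$
It uses no knowledge of $s(\cdot)$, $p$ or $q$. Table 1 compares this with earlier results.

| Author | Networks trained | Smoothness | Error measured on | Rate |
|---|---|---|---|---|
| Suzuki (2019) | one | constant | whole domain | minimax up to logarithms |
| Tsuji and Suzuki (2020) | one | $s+\beta\Vert x-c\Vert_2^\alpha$ | whole domain | order of $s_{\min}$, times logarithms |
| Banerjee and Sarkar (2026) | one per query point | $s(x)\le1$ | the query point | local minimax up to logarithms |
| This work | one | any log-Hölder $s(x)$ | every cube satisfying (4.2) | local minimax up to a constant |

*Table 1: Estimation errors of deep learning under constant and variable smoothness.*

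Our contributions are as follows.

- We prove a local oracle inequality for deep networks (Theorem 3.1). It holds for every design and every bounded target, under both a Gaussian prior and a sparse prior.
- Under the Gaussian prior, we prove minimax optimality up to a constant, simultaneously over the exponents $s(\cdot),p,q$ and over weighted losses (Theorem 4.3). We also show why the error has to be averaged over small regions (Proposition 4.1).
- We show that linear estimators lose a power of $n$ for every $p$ (Theorem 5.1).

The networks have skip connections, and the estimator is a sample from a Gibbs distribution rather than a minimizer. We make no claim about the time needed to sample.

## 2 Mathematical preparations

### 2.1 Notation

Let $\Omega=[0,1]^d$, $\eta(u)=\max\{u,0\}$, $n\ge3$ and $J=\lceil\log_2n\rceil$. The half-open dyadic subcubes of $\Omega$ of side $2^{-j}$ form $\mathcal D_j$, and $|Q|$ is the volume of $Q$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, on $f^\circ$, or on the region or weight function under consideration.

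### 2.2 Nonparametric regression and local risk

The $X_i$ are i.i.d. with law $P_X$ on $\Omega$. The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the $X_i$. The target is bounded, and we normalize it so that $f^\circ:\Omega\to[0,1]$. For a weight function $w\ge0$ and a class $\mathcal F$, put
$$R_w(\tilde f,\mathcal F)=\sup_{f^\circ\in\mathcal F}\mathbb E\int(\tilde f-f^\circ)^2w\,dP_X,\qquad R^*_w(\mathcal F)=\inf_{\tilde f}R_w(\tilde f,\mathcal F).$$
The infimum is over all estimators, including those designed for this $w$ and this $\mathcal F$.

### 2.3 Networks and the estimator

Fix $\tau>\sigma$ and let $\lambda=1/(2\tau^2)$. Given a prior $\Pi$ on networks $f_\theta:\Omega\to[0,1]$, the estimator is $\hat f=f_{\hat\theta}$, where $\hat\theta$ is drawn from
$$\Pi_n(d\theta)\propto\exp\Big(-\lambda\sum_{i=1}^n(Y_i-f_\theta(X_i))^2\Big)\Pi(d\theta).$$
Expectations include this draw. By Jensen's inequality, all upper bounds below also hold for the mean of $f_\theta$ under $\Pi_n$.

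We consider two priors. Each comes with *comparison networks* $h:\Omega\to[0,1]$ and a complexity $K(h)$.

**Gaussian prior (G).** Put $z_0=0\in\mathbb R^W$ and
$$z_\ell=\eta(A_\ell z_{\ell-1}+B_\ell x+b_\ell)\quad(1\le\ell\le L),\qquad f_\theta(x)=\min\{(z_L)_1,1\}.\tag{2.1}$$
All parameters are i.i.d. $N(0,1)$. Then $\Pi_n$ is the Gibbs distribution of the squared loss with weight decay, which is the distribution targeted by Langevin training.

The width is any fixed $W\ge W_0$, where $W_0$ is an absolute constant. The depth is any $L\ge C_0n$, where $C_0=C_0(d,W,\sigma,\tau)$. Let $\Phi(k)$ be the set of networks (2.1) with width $W-2$, depth $k$ and parameters in $[-8,8]$. These are the comparison networks, and $K(h)=(k+\log n)^2$ for $h\in\Phi(k)$.

**Sparse prior (S).** The network has $m\ge1$ ReLU units with probability $2^{-m}$. Unit $i$ is joined to each input coordinate and each earlier unit independently with probability $1/(d+i)$. Edge parameters and biases are i.i.d. standard Cauchy. The output is the minimum of the last unit and $1$.

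The comparison networks are $h=\min\{\eta(\tilde h),1\}$, where $\tilde h$ is an ordinary layered ReLU network of depth $L'$ and width $W'$, with at most $S\ge1$ nonzero parameters, all bounded by $B\ge1$. This is the class used by Suzuki (2019) and by Tsuji and Suzuki (2020). We set $K(h)=S\,(L'\log(2W'B)+\log n)$.

### 2.4 Variable exponent Besov space

We use the definition of Tsuji and Suzuki (2020). Let $s:\Omega\to(0,\infty)$ be log-Hölder continuous, that is,
$$|s(x)-s(y)|\le\frac{c_{\log}}{\log(e+1/\|x-y\|_2)}.$$
For each fixed $C$ this gives
$$t^{-s(x)}\asymp t^{-s(y)}\qquad\text{if }\|x-y\|_2\le Ct,\ 0<t\le1.\tag{2.2}$$
Let $0<p,q\le\infty$ and $r=\lfloor s_{\max}\rfloor+1$. Let $\Delta_u^rf(x)$ be the $r$-th difference, set to zero unless $x,x+ru\in\Omega$. Define
$$\omega^*(f,t)=\sup_{\|u\|_2\le t}\|t^{-s(\cdot)}\Delta_u^rf\|_p,\qquad \|f\|_{B^{s(\cdot)}_{p,q}}=\|f\|_p+\|\omega^*(f,\cdot)\|_{L_q((0,1],\,dt/t)} .$$
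Let $\mathcal B$ be the set of $f:\Omega\to[0,1]$ with norm at most $1$. We always assume $s_{\min}>\nu:=d(1/p-1/2)_+$.

For a dyadic cube $Q$, put $s_Q=\inf_Qs$ and
$$e_Q(f)=\inf_P\|f-P\|_{L_2(Q)},$$
where $P$ ranges over polynomials of degree less than $r$ in each variable. For a sequence $a=(a_Q)$ indexed by dyadic cubes, put
$$\|a\|_b=\Big\|\Big(\big\|(2^{j(s_Q+d/2-d/p)}a_Q)_{Q\in\mathcal D_j}\big\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}.$$

**Lemma 2.1.**

*(a) We have $\|(e_Q(f))_Q\|_b\lesssim\|f\|_{B^{s(\cdot)}_{p,q}}$.*

*(b) There is an orthonormal system $(\varphi_Q)$ in $L_2(\Omega)$, with $\operatorname{supp}\varphi_Q\subset Q$ and $\|\varphi_Q\|_\infty\lesssim|Q|^{-1/2}$, such that $\|\sum a_Q\varphi_Q\|_{B^{s(\cdot)}_{p,q}}\lesssim\|a\|_b$ for all finite sums.*

The proof follows standard lines and is in Appendix A.1.

## 3 Local oracle inequality

The idea is to regard the posterior given the data outside a region as a prior for the data inside it. We know almost nothing about this prior. However, a tempered posterior needs only a lower bound on prior mass. We obtain one by appending layers that overwrite the network inside the region and leave it unchanged outside.

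For $f,g,h:\Omega\to[0,1]$, define
$$T_{g,h}f=\eta(f-g)+\eta(h+g-1).$$
This function takes values in $[0,1]$. It equals $f$ where $g=0$, and $h$ where $g=1$.

Put $\Lambda=\lambda\sum_{i=1}^n(2+2|\epsilon_i|)$, and fix $C_1=C_1(\sigma,\tau)\ge1$ with $\mathbb Ee^\Lambda\le e^{C_1n}$.

**Definition 3.1.** The pair $(g,h)$ has *cost at most* $\kappa\ge0$ if there are a parameter set $\Theta_0$ with $\Pi(\Theta_0^c)\le e^{-C_1n}$ and a Markov kernel $\mathsf M$ such that

1. $\int_{\Theta_0}\mathsf M(\theta,\cdot)\,\Pi(d\theta)\le e^\kappa\,\Pi(\cdot)$;
2. $\|f_{\theta'}-T_{g,h}f_\theta\|_\infty\le1/n$ for every $\theta\in\Theta_0$ and $\mathsf M(\theta,\cdot)$-almost every $\theta'$.

**Lemma 3.1.** *Suppose that $g=0$ outside a Borel set $U$ and that $(g,h)$ has cost at most $\kappa$. Put $V=U\cap\{g<1\}$. Then*
$$\mathbb E\int_U(\hat f-f^\circ)^2dP_X\lesssim\int_U(h-f^\circ)^2dP_X+P_X(V)+\frac{\kappa+1}n .$$

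**Proof.** We may assume $P_X(U)>0$. Let $I=\{i:X_i\in U\}$, $m=|I|$, and
$$\mathcal E(f)=\frac1{P_X(U)}\int_U(f-f^\circ)^2dP_X,\qquad \ell_i(f)=\lambda\{(Y_i-f(X_i))^2-\epsilon_i^2\}.$$
For functions with values in $[0,1]$,
$$|\ell_i(f)-\ell_i(f')|\le\lambda(2+2|\epsilon_i|)\,|f(X_i)-f'(X_i)|.\tag{3.1}$$
Write $D=\sum_{i\in I}\ell_i$ and $D'=\sum_{i\notin I}\ell_i$. Let $\Pi'$ be the probability measure proportional to $e^{-D'}\Pi$. Then
$$\Pi_n=Z^{-1}e^{-D}\,\Pi',\qquad Z=\int e^{-D}d\Pi'.$$

*Step 1: the error is controlled by $Z$.* Given $I$, the observations in $U$ are i.i.d. and independent of $\Pi'$. With $a_0=\lambda(1-\sigma^2/\tau^2)>0$ and $a=1-e^{-a_0}$, each fixed $f$ satisfies
$$\mathbb E[e^{-\ell_i(f)}\mid X_i]=e^{-a_0(f-f^\circ)^2(X_i)}\le1-a\,(f-f^\circ)^2(X_i).$$
Hence $\mathbb E[e^{-D(f)}\mid I]\le e^{-am\mathcal E(f)}$. By Fubini's theorem,
$$\mathbb E\big[Ze^{am\mathcal E(\hat f)}\mid I\big]=\mathbb E\Big[\int e^{am\mathcal E-D}d\Pi'\ \Big|\ I\Big]\le1 .$$
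Jensen's inequality now gives
$$am\,\mathbb E[\mathcal E(\hat f)\mid I]\le\mathbb E[-\log Z\mid I].\tag{3.2}$$

*Step 2: a lower bound for $Z$.* Definition 3.1 and (3.1) yield
$$\int e^{-D-D'}d\Pi\ge e^{-\kappa-\Lambda/n}\int_{\Theta_0}e^{-(D+D')(T_{g,h}f_\theta)}\,\Pi(d\theta).$$
Let $\Lambda_V$ be the part of the sum $\Lambda$ with $X_i\in V$. For every $f$ we have $D'(T_{g,h}f)=D'(f)$ and $D(T_{g,h}f)\le D(h)+\Lambda_V$. Dividing by $\int e^{-D'}d\Pi$, we obtain
$$-\log Z\le\kappa+\Lambda/n+D(h)+\Lambda_V-\log\Pi'(\Theta_0).$$
The oscillation of $D'$ is at most $\Lambda$, so
$$-\log\Pi'(\Theta_0)\le\frac{\Pi'(\Theta_0^c)}{\Pi'(\Theta_0)}\le2e^{\Lambda-C_1n}.$$
Since the noise is independent of the design,
$$\mathbb E[-\log Z\mid I]\lesssim\kappa+1+m\,\mathcal E(h)+m\,\frac{P_X(V)}{P_X(U)}.\tag{3.3}$$

*Step 3: averaging over $I$.* Because $\mathcal E\le1$, (3.2) and (3.3) imply
$$\mathbb E[\mathcal E(\hat f)\mid I]\lesssim\frac{\kappa+1}{m+1}+\mathcal E(h)+\frac{P_X(V)}{P_X(U)}.$$
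The binomial variable $m$ satisfies $\mathbb E(m+1)^{-1}\le(nP_X(U))^{-1}$. Take expectations and multiply by $P_X(U)$. $\square$

The next lemma shows that the cost does not depend on the complexity of the network being overwritten. It is proved in Appendix A.2.

**Lemma 3.2.** *Consider (G) or (S). Let $h,w$ be comparison networks with $K(h)+K(w)\le n$. For $t=0,\dots,2^J-1$, put $g_t=\min\{1,\eta(2^Jw-t)\}$. Then $(g_t,h)$ has cost $\lesssim K(h)+K(w)$.*

**Theorem 3.1.** *Consider (G) or (S). For every $P_X$, every measurable $f^\circ:\Omega\to[0,1]$ and all comparison networks $h,w$,*
$$\mathbb E\int(\hat f-f^\circ)^2w\,dP_X\le C\Big[\int(h-f^\circ)^2w\,dP_X+\frac{K(h)+K(w)}n\Big].$$
*The constant depends only on $d,\sigma,\tau$ and, for (G), on $W$.*

**Proof.** The claim is trivial if $K(h)+K(w)>n$. Otherwise apply Lemmas 3.1 and 3.2 to $U_t=\{2^Jw>t\}$ and $g_t$, and average over $t$. The sets $V_t=\{t<2^Jw<t+1\}$ are disjoint, so their average probability is at most $1/n$. Finally,
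$$w\le2^{-J}\sum_t1_{U_t}\le w+1/n.\qquad\square$$

**Remark 3.1.** For (S) and $w\equiv1$, the bound has the form of the oracle inequality used by Schmidt-Hieber (2020) and Suzuki (2019). For general $w$, only the values of $f^\circ$ on $\{w>0\}$ enter, so every approximation theorem for sparse networks yields a local rate. For example, suppose that $f^\circ$ agrees on $\{w>0\}$ with a composition of low-dimensional Hölder functions. Then the weighted error has the dimension-free rate of that composition, up to logarithms and the term $K(w)/n$, even if $f^\circ$ is merely measurable elsewhere.

## 4 Approximation and estimation errors of deep learning

From now on, $\hat f$ is the estimator with the Gaussian prior (G).

### 4.1 Approximation error of deep learning

Fix any $r\in\mathbb N$. For $f:\Omega\to[0,1]$ and a dyadic cube $U$, define
$$H_n(f,U)=\sum_{Q\subset U:\ ne_Q(f)^2>1}\big(1+\log(ne_Q(f)^2)\big),$$
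where $Q$ runs over dyadic cubes. This counts the bits needed to describe the details of $f$ on $U$ that exceed the noise level.

**Theorem 4.1.** *There is $A=A(d,r)\ge2$ such that, for all $f$, $U$ and $n$, some comparison network $h$ satisfies*
$$K(h)\lesssim H_n(f,U)+\log^An,\qquad\|h-f\|_{L_2(U)}^2\lesssim\frac{H_n(f,U)+1}n .$$

The proof is in Appendix A.3. What matters is that no logarithm multiplies $H_n$, and that the required width does not depend on $r$.

### 4.2 Estimation error of deep learning

We first bound the local error for each individual target.

**Theorem 4.2.** *Suppose that $P_X$ has a bounded density. For every $r$, every measurable $f^\circ:\Omega\to[0,1]$ and every dyadic cube $U$,*
$$\mathbb E\int_U(\hat f-f^\circ)^2dP_X\lesssim\frac{H_n(f^\circ,U)+\log^An}n .$$

**Proof.** Write $U=\prod_i[a_i,b_i)$ and put
$$w(x)=2^J\eta\Big(2^{-J}-\sum_{i=1}^d\big[\eta(a_i+2^{-J}-x_i)+\eta(x_i-b_i+2^{-J})\big]\Big).$$
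Multiplication by $2^J$ takes $J$ layers, so $K(w)\lesssim\log^2n$. Moreover $0\le w\le1_U$, and $w=1_U$ outside a set of volume at most $2d/n$. Apply Theorem 3.1 with the network $h$ of Theorem 4.1. $\square$

We now turn to the main theorem. A *step weight* is a function $w=\sum_{U\in\mathcal U}w_U1_U$, where $\mathcal U$ is a finite family of disjoint dyadic cubes and $w_U\ge0$. Both may depend on $n$. Let
$$v_n(x)=n^{-d/(2s(x)+d)},$$
which is the volume corresponding to the ideal bandwidth at $x$.

**Theorem 4.3.** *Suppose that the density of $P_X$ is bounded above and away from zero. Let $s(\cdot)$ be log-Hölder continuous, $0<p,q\le\infty$ and $s_{\min}>\nu$. Then, for every step weight,*
$$R_w(\hat f,\mathcal B)\lesssim R^*_w(\mathcal B)+\frac{\log^An}n\sum_{U\in\mathcal U}w_U.\tag{4.1}$$
*If in addition $n$ exceeds a threshold independent of $w$, and*
$$|U|\ge(\log n)^{A+2/q}\,\sup_Uv_n\qquad\text{for all }U\in\mathcal U,\tag{4.2}$$
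*then*
$$R_w(\hat f,\mathcal B)\asymp R^*_w(\mathcal B).$$

**Proof.** We consider only dyadic cubes $Q$ contained in some $U\in\mathcal U$, and we write $w_Q=w_U$ for them. Call a set $\mathcal S$ of such cubes *admissible* if all its members have volume at least $1/n$ and
$$\|n^{-1/2}1_{\mathcal S}\|_b\le C_2 .$$
The constant $C_2\ge1$ is fixed in Step 1. Put
$$N_w=\max_{\mathcal S\text{ admissible}}\ \sum_{Q\in\mathcal S}w_Q .$$
We compare both risks with $N_w/n$.

*Step 1: upper bound.* Let $f^\circ\in\mathcal B$ and $e_Q=e_Q(f^\circ)$. For $i\ge0$, put
$$\mathcal T_i=\{Q:ne_Q^2>4^i\},\qquad l_i=\lfloor i/(s_{\max}+d/2)\rfloor .$$
Let $\mathcal S_i$ consist of all cubes obtained by splitting a member of $\mathcal T_i$ into $2^{l_id}$ equal subcubes. Different members give different subcubes. Since $|Q|\ge e_Q^2$ and $2^{l_id}\le4^i$, these subcubes have volume at least $1/n$.

If $Q'$ comes from $Q\in\mathcal T_i\cap\mathcal D_j$, then (2.2) gives $2^{(j+l_i)s_{Q'}}\lesssim2^{js_Q+l_is_{\max}}$. The $\ell_p$ norm of the terms that the subcubes of $Q$ contribute to $\|n^{-1/2}1_{\mathcal S_i}\|_b$ is therefore at most a constant times
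$$n^{-1/2}\,2^{l_i(s_{\max}+d/2)}\,2^{j(s_Q+d/2-d/p)}\le2^{j(s_Q+d/2-d/p)}e_Q .$$
By Lemma 2.1(a), $\mathcal S_i$ is admissible for some $C_2$ independent of $i$ and $f^\circ$. Hence $\sum_{Q\in\mathcal T_i}w_Q\le2^{-l_id}N_w$, and
$$\sum_Uw_UH_n(f^\circ,U)\lesssim\sum_{i\ge0}\sum_{Q\in\mathcal T_i}w_Q\lesssim N_w .$$
Theorem 4.2 now gives
$$R_w(\hat f,\mathcal B)\lesssim\frac{N_w}n+\frac{\log^An}n\sum_Uw_U .$$

*Step 2: lower bound.* Let $\mathcal S$ attain $N_w$. For $\xi\in\{\pm1\}^{\mathcal S}$, set
$$f_\xi=\tfrac12+cn^{-1/2}\sum_{Q\in\mathcal S}\xi_Q\varphi_Q .$$
Each point lies in at most one cube of each level, and $|Q|\ge1/n$, so $\|f_\xi-\frac12\|_\infty\lesssim c$. Together with Lemma 2.1(b), this shows that $f_\xi\in\mathcal B$ for small $c$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence $O(c^2)$. For small $c$ and uniformly random $\xi$, every test therefore misidentifies $\xi_Q$ with probability at least $1/4$. Bessel's inequality on each $U$ gives
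$$\int(\tilde f-f_\xi)^2w\,dP_X\gtrsim\sum_{Q\in\mathcal S}w_Q\langle\tilde f-f_\xi,\varphi_Q\rangle^2 .$$
Averaging over $\xi$, as in Assouad's lemma, yields $R^*_w(\mathcal B)\gtrsim N_w/n$. This proves (4.1).

*Step 3: the additive term.* Let $j_U$ be the largest integer with
$$2^{j_U(\sup_Us+d/2)}\le\sqrt n\,(J+1)^{-1/q}.$$
Under (4.2) we have $|U|2^{j_Ud}\gtrsim\log^An$, which exceeds $1$ for large $n$. Let $\mathcal S$ contain, for each $U$, all its subcubes of level $j_U$. At most $J+1$ levels occur, and each contributes at most $(J+1)^{-1/q}$ to $\|n^{-1/2}1_{\mathcal S}\|_b$. So $\mathcal S$ is admissible, and $N_w\gtrsim\log^An\sum_Uw_U$. Both risks are then of order $N_w/n$. $\square$

The next corollary makes the local rates explicit.

**Corollary 4.1.** *Under the assumptions of Theorem 4.3, the following hold for large $n$.*

*(i) Let $w_n(x)=n^{2s(x)/(2s(x)+d)}$. Then $R_{w_n}(\hat f,\mathcal B)\lesssim1$ if $q\le p$, and $R_{w_n}(\hat f,\mathcal B)\lesssim\log n$ for all $q$. If $q\ge p$, then $R^*_{w_n1_U}(\mathcal B)\gtrsim|U|$ for every fixed dyadic cube $U$.*

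*(ii) If $p=q=\infty$, then every dyadic cube $U$ satisfying (4.2) has*
$$R_{1_U}(\hat f,\mathcal B)\asymp R^*_{1_U}(\mathcal B)\asymp\int_Un^{-\frac{2s(x)}{2s(x)+d}}dx .$$

**Proof.** Choose $j_*$ with $2^{j_*}\asymp n^{1/(4s_{\max}+2d)}$. The cubes of $\mathcal D_{j_*}$ satisfy (4.2). By log-Hölder continuity, $v_n$ and $w_n=nv_n$ vary by at most a constant factor on each of them. Thus $w_n$ is comparable to a step weight.

Put $v_Q=n^{-d/(2s_Q+d)}$. The term of $Q\in\mathcal D_j$ in the admissibility condition is
$$n^{-1/2}2^{j(s_Q+d/2-d/p)}=|Q|^{1/p}\,(v_Q/|Q|)^{s_Q/d+1/2}.\tag{4.3}$$

For the upper bound in (i), we must bound $\sum_{Q\in\mathcal S}v_Q$ over admissible sets of cubes of level at least $j_*$. For any fixed $C$, the cubes with $v_Q\le C|Q|$ contribute
$$\int\sum_{Q\ni x}\frac{v_Q}{|Q|}\,dx\lesssim1,$$
because $v_Q\asymp v_n(x)$ and the sum is geometric. If $p=\infty$, then by (4.3) there are no other cubes, for a suitable $C$.

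If $p<\infty$, then $p(s_Q/d+1/2)>1$. For a cube with $v_Q>|Q|$, the number $v_Q$ is thus at most the $p$-th power of (4.3). These cubes contribute at most $C_2^p$ if $q\le p$, and at most $(J+1)C_2^p$ in general.

For the upper bound in (ii), each cube $Q$ of an admissible set has $|Q|\gtrsim v_n(x)$ for $x\in Q$. This follows from (4.3) at levels $j\ge j_*$ and is immediate at coarser levels. Hence
$$\#\mathcal S=\int_U\sum_{Q\in\mathcal S,\,Q\ni x}|Q|^{-1}dx\lesssim\int_Uv_n^{-1}dx .$$

For the lower bounds, subdivide each cube of $\mathcal D_{j_*}$ into equal dyadic cubes with $v_Q\le|Q|\lesssim v_Q$. For large $n$, the cube $U$ is a union of these. By (4.3), those inside $U$ form an admissible set when $q\ge p$. This set satisfies $\sum v_Q\asymp|U|$ and $\#\mathcal S\asymp\int_Uv_n^{-1}dx$. $\square$

**Remark 4.1.** Consider $s(x)=s+\beta\|x-c\|_2^\alpha$. With $w\equiv1$, Theorem 4.3 shows that $\hat f$ is minimax up to a constant, so it is at least as accurate as the tuned estimator of Tsuji and Suzuki (2020). On a fixed cube at distance $\rho>0$ from $c$, Corollary 4.1 gives the polynomial order of the smoothness $s+\beta\rho^\alpha$. The gain from adaptivity is logarithmic in the total error, but it is polynomial everywhere away from $c$.

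### 4.3 Error at a single point

One may ask whether Theorem 4.2 has an analogue at a prescribed point. It does not, and the obstruction applies to every estimator that learns small networks well.

**Proposition 4.1.** *Let $P_X$ be uniform. There are $C,c>0$ with the following property. Let $1\le N\le cn$, and suppose that an estimator satisfies $\mathbb E\|\tilde f-f^\circ\|_2^2\le N/n$ for all $f^\circ\in\Phi(k)$ with $k\le C\log n$. Then there are a point $x_0$ and a target $f^\circ:\Omega\to[0,1]$, vanishing within distance $cN^{-1/d}$ of $x_0$, for which $\mathbb E\tilde f(x_0)^2\ge1/8$.*

**Proof.** Let $G$ be the set of centers of the cubes in $\mathcal D_j$, and put
$$f_1(x)=\min\{1,\eta(2-2^u\operatorname{dist}_{\ell_1}(x,G))\}.$$
Choose an integer $u$ with $2^u\asymp n^{1/d}$ such that each spike is supported on a set of volume at most $\sigma^2/(4n)$. Choose $2^{jd}\asymp N$ such that $\{f_1=1\}$ has volume at least $16N/n$. For small $c$ we have $2^u\ge16\cdot2^j$, so the spikes lie well inside their cubes.

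In each coordinate, the distance to the centers is computed by the successive maps $y\mapsto|y-2^{-t}|$ for $t=1,\dots,j+1$. Thus $f_1\in\Phi(k)$ with $k\lesssim\log n$.

By the hypothesis, some $x_0\in\{f_1=1\}$ has mean squared error at most $1/16$ under $f_1$. So $\tilde f(x_0)\ge1/2$ with probability at least $3/4$ under $f_1$.

Let $f^\circ$ be $f_1$ with the spike at $x_0$ removed. The two laws have Kullback–Leibler divergence at most $1/8$, hence total variation distance at most $1/4$. So $\tilde f(x_0)\ge1/2$ with probability at least $1/2$ under $f^\circ$. $\square$

By Theorem 3.1, the proposition applies to $\hat f$ with $N\asymp\log^2n$. An estimator that recognizes a repeated pattern must sometimes continue it into a place where it is absent.

## 5 Superiority to linear estimators

A linear estimator has the form $\tilde f(x)=\sum_iY_i\phi_i(x;X_1,\dots,X_n)$. Kernel ridge regression is an example. Tsuji and Suzuki (2020) separated deep learning from this class for $p<2$, and by a logarithmic factor for $p=2$ and $\alpha<d/3$. For local errors the separation is polynomial for every $p$.

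**Theorem 5.1.** *Let $P_X$ be uniform. Let $s_0\ne s_1$ be two exponents as in Section 2.4, with balls $\mathcal B_0,\mathcal B_1$ and weights $w_{n,k}(x)=n^{2s_k(x)/(2s_k(x)+d)}$. There is $\varepsilon>0$ such that, for large $n$,*
$$\inf_{\tilde f\ \mathrm{linear}}\max_{k=0,1}R_{w_{n,k}}(\tilde f,\mathcal B_k)\gtrsim n^\varepsilon,\qquad\text{whereas}\qquad\max_{k=0,1}R_{w_{n,k}}(\hat f,\mathcal B_k)\lesssim\log n .$$

In particular, this applies to $s+\beta\|x-c\|_2^\alpha$ with two different centers $c$.

**Proof.** The second bound is Corollary 4.1. For the first, write $\rho(s)=2s/(2s+d)$. We may assume that $s_0(x_0)<m<s_1(x_0)$ for some $x_0$ and $m$. Fix a small dyadic cube $U$ near $x_0$ such that $a'=\inf_Us_0$, $a=\sup_Us_0$ and $b=\inf_Us_1$ satisfy
$$\rho(b)>\rho(m),\qquad\rho(a')>\frac{2a}{2m+d}.$$
Take $2^j\asymp n^{1/(2m+d)}$. Below, $Q$ ranges over the $M=|U|2^{jd}$ subcubes of $U$ of level $j$, and norms are those of $L_2(U)$.

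Let $R$ be the maximum of the two risks of a linear estimator. Put $\mathcal Ag=\sum_ig(X_i)\phi_i$ and $V=\mathbb E\sum_i\|\phi_i\|^2$. The error on $U$ equals $\mathbb E\|\mathcal Af^\circ-f^\circ\|^2+\sigma^2V$. The case $k=1$ therefore gives $R\ge\sigma^2Vn^{\rho(b)}$.

If $V\ge M/(16n)$, then $R\gtrsim n^{\rho(b)-\rho(m)}$ and we are done. Otherwise, the Cauchy–Schwarz and Bessel inequalities give
$$\mathbb E\sum_Q\langle\mathcal A\varphi_Q,\varphi_Q\rangle=\mathbb E\sum_{Q,i}\varphi_Q(X_i)\langle\phi_i,\varphi_Q\rangle\le\sqrt{nMV}\le M/4 .$$
Hence $\mathbb E\sum_Q\|\mathcal A\varphi_Q-\varphi_Q\|^2\ge M/2$.

With $\delta=c2^{-j(a+d/2)}$ and small $c$, all functions $\frac12+\delta\sum_Q\xi_Q\varphi_Q$ with $\xi_Q=\pm1$ lie in $\mathcal B_0$. Averaging their squared bias over independent signs gives
$$R\ge n^{\rho(a')}\delta^2M/2\gtrsim n^{\rho(a')-2a/(2m+d)}.\qquad\square$$

## Related work

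Local adaptation is well understood for estimators that are local by construction. Examples are variable bandwidth kernels (Lepski, Mammen and Spokoiny, 1997) and Bayesian wavelet and tree methods (Ročková and Rousseau, 2024). Cai and Low (2005) studied risks over shrinking neighborhoods in one dimension. They showed that block thresholding adapts without loss on sufficiently large neighborhoods, and that a logarithmic loss is unavoidable on small ones. Theorem 4.3 gives a guarantee of this kind for a network with no built-in localization.

For networks, Banerjee and Sarkar (2026) obtain pointwise rates by local training with a Lepski rule. Liu, Cheng and Liao (2025) bound the total error for targets of nonuniform regularity. Polson and Ročková (2018) and Castillo and Egels (2025) prove adaptive posterior rates for the total error. Ou and Bölcskei (2024) and Nagler (2026) remove the logarithmic factors from the total error for constant smoothness.

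Several ingredients have precedents. Step 1 of Lemma 3.1 is the standard argument for tempered posteriors (Zhang, 2006; Bhattacharya, Pati and Yang, 2019), applied conditionally on the outside data. Schmidt-Hieber and Zamolodtchikov (2024) use local modifications to derive local rates for Lipschitz least squares. Błasiok et al. (2023) append a small network to a population loss minimizer to prove multicalibration. Lattimore, Hutter and Gavane (2011) modify a universal prior on selected coordinates in a similar spirit. Simultaneous guarantees on subgroups are also studied in multi-group learning (Sun et al., 2026).

Theorem 4.1 combines tree coding (Cohen et al., 2001), the stack encoding of Siegelmann and Sontag (1995), and bit extraction (Bartlett, Maiorov and Meir, 1998; Yarotsky, 2018; Siegel, 2023).

## Conclusion

A single deep network, sampled from the tempered Gibbs distribution with weight decay, is as accurate on each region as the best estimator designed for that region and its smoothness, up to a constant. Although all parameters are shared, a rough part of the target does not slow down estimation elsewhere. The proof uses the condition $\tau>\sigma$ and the skip connections. It remains open whether the same holds for the untempered posterior, for penalized least squares, or for a training algorithm that runs in polynomial time.

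## References

- Banerjee, B. and Sarkar, S. (2026). Training neural networks to be locally adaptive. arXiv:2611.22198.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10.
- Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.
- Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2023). Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.
- Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* 33.
- Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. *J. Mach. Learn. Res.* 26.
- Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* 11.
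- Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41.
- DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.
- Lattimore, T., Hutter, M. and Gavane, V. (2011). Universal prediction of selected bits. *ALT*.
- Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25.
- Liu, H., Cheng, J. and Liao, W. (2025). Deep neural networks are adaptive to function regularity and data distribution in approximation and estimation. *J. Mach. Learn. Res.* 26.
- Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
- Ou, W. and Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv preprint.
- Polson, N. and Ročková, V. (2018). Posterior concentration for sparse deep learning. *NeurIPS*.
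- Ročková, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. *J. Amer. Statist. Assoc.* 119.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30.
- Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24.
- Siegelmann, H. and Sontag, E. (1995). On the computational power of neural nets. *J. Comput. System Sci.* 50.
- Sun, H., Chzhen, E., Ganassali, L. and Stoltz, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*.
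- Tsuji, K. and Suzuki, T. (2020). Estimation error analysis of deep learning on the regression problem on the variable exponent Besov space. arXiv:2009.11285.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

Put $\rho=\min\{1,p,q\}$. The $\rho$-th powers of all the quasi-norms below are subadditive.

**(a)** Let $E_Q$ be the error of best polynomial approximation of $f$ in $L_p(Q)$. We use Whitney's inequality in averaged form (DeVore and Popov, 1988, Section 2): for a cube $Q$ of side $t$,
$$E_Q^p\lesssim t^{-d}\int_{\|u\|_2\le t}\int_{\{x\in Q:\,x+ru\in Q\}}|\Delta_u^rf(x)|^p\,dx\,du ,$$
with suprema in place of integrals if $p=\infty$. Since $s_Q\le s$ on $Q$, summation gives
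$$\beta_j:=\big\|(2^{js_Q}E_Q)_{Q\in\mathcal D_j}\big\|_{\ell_p}\lesssim\omega^*(f,2^{-j}).$$
For $j\ge1$ and $t\in[2^{-j},2^{1-j}]$ we have $\omega^*(f,2^{-j})\lesssim\omega^*(f,t)$. Also $\beta_0\le\|f\|_p$. Thus $\|\beta\|_{\ell_q}\lesssim\|f\|_{B^{s(\cdot)}_{p,q}}$.

If $p\ge2$, Hölder's inequality gives $e_Q\le|Q|^{1/2-1/p}E_Q$, which proves (a).

Let $p<2$, and let $S_l$ be a best piecewise polynomial $L_p$ approximation of $f$ on $\mathcal D_l$. Then $S_l\to f$ in $L_p$. Equivalence of quasi-norms in finite dimension gives
$$\|S_{l+1}-S_l\|_{L_2(Q')}\lesssim2^{l\nu}E_{Q'}\qquad(Q'\in\mathcal D_l).$$
We telescope $f-S_j$, and use $\ell_p\subset\ell_2$ and $s_{Q'}\ge s_Q$ for $Q'\subset Q$. For $Q\in\mathcal D_j$ this gives
$$2^{j(s_Q-\nu)}e_Q\lesssim\sum_{i\ge0}2^{-i(s_{\min}-\nu)}\Big(\sum_{Q'\in\mathcal D_{j+i},\,Q'\subset Q}\big(2^{(j+i)s_{Q'}}E_{Q'}\big)^p\Big)^{1/p}.$$
For each $i$, the last factor has $\ell_q(\ell_p)$ norm at most $\|\beta\|_{\ell_q}$. Summing $\rho$-th powers over $i$ proves (a).

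**(b)** Take a compactly supported orthonormal wavelet basis of class $C^r$ (Daubechies, 1988), and a wavelet $\varphi$ in it supported in $(0,1)^d$. Let $\varphi_Q$ be its $L_2$-normalized copy on $Q$. These are distinct members of the basis, so they are orthonormal.

Put $f_j=\sum_{Q\in\mathcal D_j}a_Q\varphi_Q$, and let $\alpha_j$ be the level-$j$ term of $\|a\|_b$. By (2.2), $\|2^{js(\cdot)}f_j\|_p\lesssim\alpha_j$. Let $\|u\|_2\le t\le1$.

If $2^jt\ge1$, we use $|\Delta_u^rf_j(x)|\lesssim\sum_{i=0}^r|f_j(x+iu)|$ together with
$$t^{-s(x)}\lesssim(2^jt)^{-s_{\min}}\,2^{js(x+iu)} .$$

If $2^jt<1$, then $|\Delta_u^r\varphi_Q|\lesssim(2^jt)^r2^{jd/2}$. This function is supported within distance $r2^{-j}$ of $Q$, where $t^{-s(x)}\lesssim(2^jt)^{-s_{\max}}2^{js_Q}$. These supports have bounded overlap.

The two cases give
$$\omega^*(f_j,t)\lesssim\alpha_j\min\{(2^jt)^{-s_{\min}},(2^jt)^{r-s_{\max}}\}.$$
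Thus, for some $\varepsilon>0$ and all $t\in(2^{-i-1},2^{-i}]$,
$$\omega^*\Big(\sum_jf_j,\,t\Big)^\rho\lesssim\sum_j\big(2^{-\varepsilon|i-j|}\alpha_j\big)^\rho .$$
Young's inequality in $\ell_{q/\rho}$ and the bound $\|f_j\|_p\lesssim2^{-js_{\min}}\alpha_j$ complete the proof. $\square$

### A.2 Proof of Lemma 3.2

We use two perturbation bounds.

First, consider $k$ layers with inputs in $[0,1]$, at most $F$ parameters per unit, and all parameters bounded by $B$. Put $\Gamma=(B+1)F$. Move every parameter by at most $\delta\le1$, and move the initial state by at most $\varepsilon_0$. The unperturbed states are bounded by $\Gamma^\ell$, and the errors satisfy $\varepsilon_\ell\le\Gamma\varepsilon_{\ell-1}+\delta\Gamma^\ell$. Hence
$$\varepsilon_k\le\Gamma^k(\varepsilon_0+k\delta).\tag{A.1}$$

Second, consider the *reading unit* $\eta(1-z)=1-\min\{z,1\}$. Move its bias and its coefficients of $z$ and $x$ by at most $\delta\le1/(d+3)$. Its value then changes by at most $(d+3)\delta$, uniformly over all $z\ge0$, because both versions vanish for $z\ge2$.

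**Prior (G).** There is a block of $k\lesssim\sqrt{K(h)+K(w)}$ layers, with width $W$ and parameters in $[-8,8]$, that maps the state $(1-f(x),0,\dots,0)$ to a state with first coordinate $T_{g_t,h}f(x)$. It works as follows.

1. It carries $1-f$ in one unit throughout.
2. It computes $h$ and stores $1-h$ in a second unit.
3. It computes $\eta(w-t2^{-J})$, doubles this $J$ times, and reads off $1-g_t$.
4. It combines the three values in two more layers.

Given $\theta=(\theta_1,\dots,\theta_L)$, listed by layers, the kernel $\mathsf M$ outputs
$$\theta'=(\theta_{k+2},\dots,\theta_{L-1},\tilde\theta_L,\psi_0,\psi_1,\dots,\psi_k),$$
which again has $L$ layers. The layer $\tilde\theta_L$ keeps the parameters of the first unit of $\theta_L$. All other new parameters are independent standard Gaussians, conditioned on the following event $E$:

- In $\tilde\theta_L$ and $\psi_0$, units $2,\dots,W$ have only negative parameters.
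- The parameters of the first unit of $\psi_0$ are within $\delta$ of those of the reading unit.
- The parameters of $\psi_1,\dots,\psi_k$ are within $\delta$ of those of the block.

The layers are i.i.d. under $\Pi$. If $\theta\sim\Pi$, then $\theta'$ therefore has law $\Pi(\cdot\mid E)$. Condition 1 of Definition 3.1 holds with
$$\kappa=-\log\Pi(E)\lesssim k\log(2/\delta).$$

Let $\Theta_0$ be the event that one of the layers $k+2,\dots,L-1$ has only negative parameters. Since $k\lesssim\sqrt n$, a sufficiently large $C_0$ gives
$$\Pi(\Theta_0^c)=\big(1-2^{-W(W+d+1)}\big)^{L-k-2}\le e^{-C_1n}.$$
Inputs and states are nonnegative, so such a layer outputs zero. On $\Theta_0$, deleting the first $k+1$ layers thus has no effect. The state after $\tilde\theta_L$ is $(z,0,\dots,0)$, with $\min\{z,1\}=f_\theta(x)$.

The two perturbation bounds now give
$$\|f_{\theta'}-T_{g_t,h}f_\theta\|_\infty\le(k+d+3)\Gamma^k\delta,\qquad\Gamma=9(W+d+1).$$
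Choose $\delta$ so that the right side equals $1/n$. Then condition 2 holds, and $\kappa\lesssim k(k+\log n)\lesssim K(h)+K(w)$.

**Prior (S).** Let $\Theta_0$ be the set of networks with at most $\lceil2C_1n\rceil$ units, so that $\Pi(\Theta_0^c)\le e^{-C_1n}$. We append to $\theta$:

- copies of the networks of $h$ and $w$, omitting hidden units that have no nonzero parameter;
- three reading units, giving $1-f_\theta$, $1-h$ and $1-w$;
- a bounded number of units, with parameters at most $2n$ in absolute value, that compute $T_{g_t,h}f_\theta$ from these three values.

This adds $k\lesssim S_h+S_w\le n$ units and $O(S_h+S_w)$ edges.

By the perturbation bounds, the output moves by at most $1/n$ under the following tolerances, for a suitable constant $C$. Each edge parameter and bias in the copy of $h$ may move by $(2W'B)^{-CL'}n^{-C}$. The same holds for the copy of $w$, with its own size parameters. Each remaining new parameter may move by $n^{-C}$. The kernel $\mathsf M$ draws the $k$ new units from the prior, conditioned on this wiring and these tolerances.

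Each new unit has index $O(n)$. If it has $l$ incoming edges, its wiring therefore has probability at least $e^{-1}(Cn)^{-l}$. A standard Cauchy variable lies within $\delta\le1$ of a given number in $[-B,B]$ with probability $\gtrsim\delta/B^2$. The conditioning event thus has probability at least $e^{-C(K(h)+K(w))}$, uniformly over $\Theta_0$.

The network $\theta$ is recovered from $\theta'$ by deleting the last $k$ units. Adding $k$ units multiplies the prior probability of the size by $2^{-k}$. Hence condition 1 holds with $\kappa\lesssim K(h)+K(w)$. $\square$

### A.3 Proof of Theorem 4.1

Write $H=H_n(f,U)$ and $e_Q=e_Q(f)$. We may assume $|U|>1/n$, since otherwise $h=0$ works.

**Step 1: a quantized tree.** Let $\mathcal T=\{Q\subset U:ne_Q^2>1\}$. The quantity $e_Q$ increases with $Q$, so $\mathcal T$ is empty or is a tree rooted at $U$. Since $e_Q^2\le|Q|$, its cubes have level less than $J$.

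Call a cube a *leaf* if it is not in $\mathcal T$ but its parent is. If $\mathcal T$ is empty, $U$ is the only leaf. The leaves partition $U$, and there are at most $2^d\#\mathcal T+1$ of them.

For each $Q$, consider the piecewise polynomials on its children that are orthogonal to the polynomials on $Q$. Let $(\psi_{Q,i})_i$ be an orthonormal basis of this space, obtained by rescaling one fixed basis. Let $P_Uf$ be the projection of $f$ onto the polynomials on $U$. The projection of $f$ onto the piecewise polynomials on the leaves is
$$P_Uf+\sum_{Q\in\mathcal T}\sum_i\langle f,\psi_{Q,i}\rangle\psi_{Q,i},\qquad|\langle f,\psi_{Q,i}\rangle|\le e_Q .$$
Round each coefficient in the sum to the nearest $n^{-1/2}z_{Q,i}$ with $z_{Q,i}\in\mathbb Z$, and call the result $\phi$. Every leaf has $e_Q^2\le1/n$, so
$$\|f-\phi\|_{L_2(U)}^2\lesssim\frac{\#\mathcal T+1}n\le\frac{H+1}n.\tag{A.2}$$
The rounded coefficients are at most $2|Q|^{1/2}$. Hence $\phi$ has Lipschitz constant $O(2^J)$ on each leaf.

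Give $Q\in\mathcal T$ the *mass* $1+\log(ne_Q^2)$, so that the total mass is $H$. A rooted subtree of mass $\mu$, together with its integers $z_{Q,i}$, can be written in $O(\mu+1)$ bits. To do so, list its nodes depth first. For each node, record which children are present and write its integers in a self-delimiting binary code.

**Step 2: two tables.** Order the cubes of $\mathcal D_J$ by interleaving the binary digits of their coordinates. Every coarser dyadic cube is an interval in this order.

Put $b=8J^3$. Going through the leaves in order, split them greedily into maximal consecutive groups whose ancestors in $\mathcal T$ have total mass at most $b$.

The ancestors of a single leaf have mass at most $2J^2$. An ancestor that a group shares with an earlier group is an ancestor of its first leaf. Therefore every group except the last contributes new mass at least $b-4J^2\ge b/2$. The number $M$ of groups satisfies
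$$M\le1+2H/b,\qquad M\le2^{dJ}.$$

We form two tables with $M$ entries each. The first lists the starting position of each group, in $dJ$ bits. The second lists the code of the ancestors of each group, padded to a common length $O(b)$.

Suppose we are given the first $2J$ binary digits of each coordinate of $x\in U$. Binary search finds the group of $x$ with $O(J)$ reads of the first table. One read of the second table then provides every term of the sum in $\phi$ that is nonzero at $x$.

From these terms we compute $\phi(x)$ to accuracy $O(1/n)$ and clip it to $[0,1]$. The scale factors and the coefficients of $P_Uf$ and of the fixed basis are needed only to $O(J)$ digits, and we hard-wire them. Apart from the table reads, the whole computation takes time polynomial in $J$. It is thus performed by a Boolean circuit of size $J^{O(1)}$, which reads the first table $O(J)$ times and the second table once.

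**Step 3: simulation by a narrow network.** We treat the units of a layer as nonnegative registers. A layer can update one register and copy the others. All parameters below lie in $[-8,8]$, and the number of registers is an absolute constant. This determines $W_0$.

*Stacks.* Store a bit string $\beta$ as $y=\sum_i\beta_i4^{-i}\in[0,1/3]$. Pushing a bit $c$ is the update $y\leftarrow(y+c)/4$. Popping is
$$\beta_1=\eta(8y-1)-\eta(8y-2),\qquad y\leftarrow4y-\beta_1 .$$
For a bit $c$ and $y\in[0,1]$ we have $cy=\eta(y+c-1)$. So each of these operations, and each assignment of a value in $[0,1]$, can be made conditional on a bit using $O(1)$ layers.

*Gates.* Keep the values of all wires on one stack. A wire is read by copying the stack and popping down to its position. The NAND of two bits is $1-\eta(c+c'-1)$. All the gates together take $J^{O(1)}$ layers.

*Tables.* Consider a table with $M$ entries of $a$ bits, concatenated into one string and padded with zeros. Choose a power of two $N\asymp\sqrt{Ma}+a$ with $N^2\ge Ma$ and $N\ge a$. For $0\le t<N$, let the real number $y_t$ store the bits in positions $tN+1,\dots,tN+2N$. Each $y_t$ is a single parameter of the network.

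The circuit writes the offset of the required entry as $iN+i'$ with $0\le i,i'<N$. Horner's rule puts $i$ and $i'$ into registers. Start with $y=y_0$ and a counter $c=i$. For $t=1,\dots,N-1$, set $y\leftarrow y_t$ if $c\ge1$, and then set $c\leftarrow\eta(c-1)$. The condition is the bit $1-\eta(1-c)$. At the end, $y=y_i$.

A second loop of length $N$, with counter $i'$, pops exactly $i'$ bits. The next $a$ bits are the entry. One read thus takes $O(N)+J^{O(1)}$ layers.

*Input and output.* Starting from a coordinate $y$ of $x$, repeat $2J$ times
$$c=\min\{1,2^{3J}\eta(y-\tfrac12)\},\qquad y\leftarrow\eta(2y-c).$$
This takes $O(J^2)$ layers. It returns the correct digits unless the coordinate is within $2^{-3J}$ of a multiple of $2^{-2J}$. The exceptional inputs have volume $O(1/n)$, and on them the output still lies in $[0,1]$. The output bits are converted to a real number by Horner's rule.

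The total depth is
$$k\lesssim J\sqrt{MJ}+\sqrt{Mb}+J^{O(1)}\lesssim\sqrt H+J^{O(1)} .$$
Hence $K(h)\lesssim H+\log^An$. Since $f$ takes values in $[0,1]$, clipping does not increase the error, and (A.2) gives the claimed approximation bound. $\square$
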